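# THE LEAST DIMENSION OF A SIMULATION MODEL FOR MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**— Jain and Varaiya asked whether inverse-c.d.f. simulation represents a non-convex class of transition kernels by a function class of least pseudo-dimension. We show that it does not, and we bound what the best exact simulation model can achieve. Consider a class of kernels of pseudo-dimension $d$ on countable spaces, with at most $S$ possible successors per state. The inverse-c.d.f. model can have infinite dimension already for $d=1$ and $S=4$. A single class-independent engine achieves $O(d\log S)$, which is optimal in the worst case. For infinitely many successors we obtain $O(d\log(2dK))$, provided the kernels are dominated at each state by a measure of mass $K$. The engine is a form of rejection sampling that is exact and stops after a bounded number of trials. Without domination, we exhibit a class of pseudo-dimension two all of whose exact simulation models have infinite pseudo-dimension, however the states are numbered. For dominated policy classes of finite pseudo-dimension in partially observable MDPs, the upper bound gives uniform value estimates and PAC identification without convexity.

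## I. INTRODUCTION

Policies for a large Markov decision process (MDP) are usually compared by simulation. A random transition is written as a deterministic function of the current state and a noise variable, and the same noise is used for every policy. A class $\mathcal P$ of transition kernels is thereby replaced by a class $\mathcal F$ of simulation functions, to which the tools of PAC learning apply.

The class $\mathcal P$ is given by the problem, whereas $\mathcal F$ is chosen by whoever writes the simulator. Jain and Varaiya [9] proved that if $\mathcal P$ is convex, then the inverse-c.d.f. model, which they call the *simple simulation model*, has the same pseudo-dimension as $\mathcal P$. They left open whether this model has the least complexity when $\mathcal P$ is not convex. They also suggested that the complexity of $\mathcal P$ is the more fundamental of the two. This raises a more basic question: does a class of kernels of small dimension always have *some* exact simulation model of small dimension?

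We answer both questions. Let $d$ be the pseudo-dimension of $\mathcal P$, and let
$$K=\sup_x\sum_y\sup_{P\in\mathcal P}P(x,y)$$
be its *envelope*. If each state has at most $S$ possible successors, then $K\le S$. The envelope can also be finite when there are infinitely many successors. The contributions are as follows.

1. The simple model can have infinite pseudo-dimension when another model has pseudo-dimension one. Four successors suffice for this (Proposition 1).
2. Every class with finite $d$ and $K$ has an exact simulation model of dimension $O(d\log(2dK))$. With $S$ successors, one engine achieves $O(d\log S)$ for all classes at once (Theorem 1). The order $d\log S$ cannot be improved (Theorem 2).
3. Domination cannot be dropped. There are classes with $d\le2$ for which every model has dimension $\Omega(\log S)$, even if we only test whether the next state equals a given state. On a countable state space there need be no model of finite dimension at all (Theorem 3).

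The bounds in the second item survive composition with arbitrary rewards and dynamics. They therefore apply to the learning problem of [9], in which an unknown policy is to be identified from noise sequences and the total rewards they produce. For dominated policy classes, the number of samples needed grows as $\epsilon^{-1}\log\epsilon^{-1}$ in the accuracy $\epsilon$ (Theorem 4).

We next mention related work. Uniform value estimates from reusable random scenarios go back to Kearns, Mansour and Ng [11] and to Ng and Jordan [14]. The latter also showed that a badly chosen simulator can destroy uniform convergence. Bartlett and Tewari [3] showed that dimension bounds on a given simulator are not sufficient in general, and obtained positive results by bounding its amount of computation. Couplings have been optimized for other criteria, such as pairwise disagreement [1] and Wasserstein distance [16]. We know of no earlier result on the least combinatorial dimension among all exact simulators.

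Rejection sampling from a shared list is standard in channel simulation [7]. Splitting a law into a good part and a residual is used for exact channel synthesis in [17]. Our new step is a way of sampling the residual with a bounded number of trials. The proof of Theorem 3 adapts the container algorithm of Kleitman and Winston [12].

## II. PRELIMINARIES

Throughout, $\log$ is to base two and $C$ denotes an absolute constant. Let $\mathcal X$ and $\mathcal Y$ be countable, with $\mathcal Y$ numbered by nonnegative integers. A *kernel* $P$ assigns a probability distribution $P(x,\cdot)$ on $\mathcal Y$ to each $x\in\mathcal X$. This covers transition functions, where $\mathcal Y=\mathcal X$, and stochastic policies, where $\mathcal Y$ is the action space. Our examples become Markov chains on the disjoint union of $\mathcal X$ and $\mathcal Y$ when the elements of $\mathcal Y$ are made absorbing.

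For a nonempty class $\mathcal P$ of kernels, $\text{P-dim}(\mathcal P)$ is the VC-dimension of the sets
$$\{(x,y,u):u\le P(x,y)\},\qquad P\in\mathcal P. \tag{1}$$
We call $y$ a *successor* of $x$ if $P(x,y)>0$ for some $P\in\mathcal P$.

*Definition 1 (Simulation model):* A simulation model for $\mathcal P$ is a family $\mathcal F=\{f_P:P\in\mathcal P\}$ of measurable functions $f_P:\mathcal X\times(0,1)\to\mathcal Y$ such that $f_P(x,\omega)$ has law $P(x,\cdot)$ when $\omega$ is uniform.

Models are thus always exact, and $f_P$ may depend on $P$ in any way. For each $x$, a single uniform $\omega$ can generate any finite collection of real or discrete random variables. We use this without comment.

Take inputs $(x_i,\omega_i)$, $i=1,\dots,k$, not necessarily distinct, and test sets $Y_i\subseteq\mathcal Y$. We say that they are *shattered* if every vector in $\{0,1\}^k$ equals
$$\big(\mathbf 1\{f(x_i,\omega_i)\in Y_i\}\big)_{i\le k}$$
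for some $f\in\mathcal F$. In the spirit of [4], the supremum of such $k$ defines three dimensions:

- $\text{P-dim}(\mathcal F)$, when the test sets are rays $\{y\ge c\}$. This is the quantity used in [9].
- $\text{G-dim}(\mathcal F)$, the graph dimension, when the test sets are singletons.
- $\dim^*(\mathcal F)$, when the test sets are arbitrary.

The last two do not depend on the numbering of $\mathcal Y$. The last one bounds the pseudo-dimension of $\{r\circ f:f\in\mathcal F\}$ for every reward $r$, even if $r$ also depends on further noise.

We use the following standard facts. For uncountable classes, the usual measurability assumptions are understood in Lemma 2 and Theorem 4.

*Lemma 1:* (a) A class of VC-dimension at most $d\ge1$ has at most $(m+1)^d$ traces on a set of at most $m$ points. If $m\ge d$, it has at most $(em/d)^d$ traces [15].

(b) If $a\ge4$ and $2^t\le at$, then $t\le2\log a$.

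For (b), note that $t>2\log a$ gives both $2^{t/2}>a$ and $2^{t/2}\ge t$.

*Lemma 2:* Let $0<\epsilon,\delta\le1/2$ and $d\ge1$.

(a) [5], [8] For a class of sets of VC-dimension at most $d$, an i.i.d. sample of size at least
$$\max\Big\{\frac4\epsilon\log\frac2\delta,\ \frac{8d}\epsilon\log\frac{13}\epsilon\Big\}$$
meets every set in the class of measure greater than $\epsilon$, with probability at least $1-\delta$.

(b) [13] For $[0,1]$-valued functions of pseudo-dimension at most $d$, a sample of size at least $C(d+\log(1/\delta))/\epsilon^2$ estimates all the means to within $\epsilon$, with probability at least $1-\delta$.

A singleton test is determined by two ray tests. Lemma 1 with $a=2e$ therefore gives
$$\tfrac15\,\text{G-dim}(\mathcal F)\le\text{P-dim}(\mathcal F)\le\dim^*(\mathcal F). \tag{2}$$
We also use the following observation. Suppose a family of functions is indexed by a real parameter, and its value at each argument is monotone in that parameter. Then its pseudo-dimension is at most one, because two thresholds cut the parameter line into at most three intervals.

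## III. THE SIMPLE SIMULATION MODEL

*Definition 2 (Simple simulation model [9]):*
$$f_P(x,\omega)=\min\Big\{y:\sum_{y'\le y}P(x,y')\ge\omega\Big\}.$$

This model involves sums of entries of $P$, and finite pseudo-dimension is well known not to be preserved by sums. The next result settles the question of [9] as it was posed.

*Proposition 1:* (a) If every state has at most three successors, the simple model has pseudo-dimension at most $\text{P-dim}(\mathcal P)$.

(b) There is a class with four successors and $\text{P-dim}(\mathcal P)=1$ whose simple model has infinite pseudo-dimension, while another model has pseudo-dimension one.

*Proof:* (a) Let the successors of $x$ be among $y_1<y_2<y_3$. A nontrivial ray test asks whether $\omega>P(x,y_1)$ or whether $\omega>1-P(x,y_3)$. Each compares one entry of $P$ with a threshold. Shattering involves only finitely many kernels, so strictness of the inequalities is immaterial.

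(b) Let $\mathcal X=\mathbb N$ and $\mathcal Y=\{1,2,3,4\}$. For an integer $\theta\ge2$, put $\eta=4^{-\theta}$, let $b$ be the $x$th binary digit of $\theta$, and set
$$P_\theta(x,\cdot)=\Big(\tfrac14-2\eta,\ \ \tfrac14+(2+b)\eta,\ \ \tfrac14-(2+b)\eta,\ \ \tfrac14+2\eta\Big).$$
The quantity $(2+b)4^{-\theta}$ decreases in $\theta$ whatever the digits are. Hence each entry is monotone in $\theta$, and $\text{P-dim}(\mathcal P)=1$.

Given distinct $x_1,\dots,x_k$, choose $2^k$ values of $\theta$ that realize all patterns of the corresponding digits. Take $\omega>1/2$ with $\omega-1/2$ smaller than all the resulting values of $\eta$. The c.d.f. at $y=2$ is $1/2+b\eta$, so the simple model outputs $2$ if $b=1$ and $3$ if $b=0$. Thus the inputs $(x_i,\omega)$ are shattered, and $k$ was arbitrary.

For the other model, when $\omega\le1/2$, output $1$ if $\omega\le P_\theta(x,1)$ and $4$ otherwise. When $\omega>1/2$, output $2$ if $\omega-1/2\le P_\theta(x,2)$ and $3$ otherwise. This has the right law and is monotone in $\theta$ at each $(x,\omega)$. ∎

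*Remarks.* 1. Reordering the successors is not a general remedy. Take the union of the 24 copies of the class obtained by permuting $\mathcal Y$. It has at most $24(k+1)$ traces on $k$ points, so its pseudo-dimension is at most $7$. If an order is chosen for each state, infinitely many states receive the same order. The proof above then applies to those states and the matching copy.

2. A bound on $\text{P-dim}(\mathcal F)$ alone does not control value estimates, even for convex classes. Take the state space $\{0,\dots,M\}$ with $M$ even. For $\theta\in[0,1/2]$, let $P_\theta(x,0)=\theta$ and $P_\theta(x,y)=(1-\theta)/M$ for $y\ge1$. The simple model is
$$f_\theta(x,\omega)=\max\{0,\ M-\lfloor t(1-\omega)\rfloor\},\qquad t=\frac{M}{1-\theta}\in[M,2M],$$
and has pseudo-dimension one. Let the reward be $1$ at even states and $0$ at odd states. Its mean after each transition is at most $3/4$.

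Fix the total number $k$ of noise values used. Almost surely, the numbers $1-\omega_i$ are rationally independent. By Kronecker's theorem and compactness, the flow $t\mapsto(t(1-\omega_i)\bmod2)_{i\le k}$ then visits $(0,1)^k$ in every sufficiently long time interval. So, with probability tending to one as $M\to\infty$, some $\theta$ earns reward $1$ at every simulated transition.

This example satisfies the hypotheses of Theorem 1 of [9], with initial law $P_{1/2}(x,\cdot)$ and density ratio at most $2$. That theorem therefore needs a further assumption. For this reason our upper bounds are for $\dim^*$.

## IV. EXACT SIMULATION WITH A BOUNDED NUMBER OF TRIALS

By Lemma 1, a model has small dimension if it compares only a bounded number of entries of $P$ with thresholds. Rejection sampling uses only such comparisons, but their number is unbounded. Truncating it introduces a bias, and so does conditioning the trials to contain a success for every $P$. We combine the two so that no bias remains.

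Suppose $K<\infty$ and fix $x$. Put
$$m_x(y)=\sup_{P\in\mathcal P}P(x,y),\qquad K_x=\sum_ym_x(y)\in[1,K].$$
A *trial* is a pair $(y,u)$, where $y$ has law $m_x(\cdot)/K_x$ and, given $y$, the threshold $u$ is uniform on $(0,m_x(y)]$. The kernel $P$ *accepts* the trial if $u\le P(x,y)$. Then
$$\Pr\{P\text{ accepts the trial and its state is }y\}=P(x,y)/K_x. \tag{3}$$
In particular, all kernels have the same acceptance probability $1/K_x$.

A *list* consists of $N$ independent trials. By (3), a given $P$ rejects the whole list with probability
$$\rho_x=(1-1/K_x)^N.$$
Given that it does not, its first accepted state has law $P(x,\cdot)$.

A list is *complete* if every $P\in\mathcal P$ accepts at least one of its trials. Let $\delta_x$ be the probability that a list is incomplete. Rejection is an open condition on the thresholds, so the incomplete lists form an open set. By the Lindelöf property, this set is already determined by a countable subclass of $\mathcal P$.

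Clearly $\rho_x\le\delta_x$. Suppose that $N$ is large enough for $\delta_x\le1/2$. Then $\delta_x\le1-\rho_x$.

*Definition 3 (Three-list model):* The noise consists of four independent objects:

- a list $A$;
- a list $G$, conditioned to be complete;
- a list $B$, conditioned to be incomplete (arbitrary if $\delta_x=0$);
- a coin $\xi$ with $\Pr\{\xi=1\}=\delta_x/(1-\rho_x)$.

If $\xi=1$ and $P$ accepts some trial of $A$, the output is the first state accepted by $P$ in the list $B$ followed by $A$. Otherwise, the output is the first state accepted by $P$ in $G$.

In both cases an accepted trial exists, so the output is always defined.

*Lemma 3:* For every $P\in\mathcal P$, the output has law $P(x,\cdot)$.

*Proof:* Consider first the following ideal experiment. Draw a list and output its first accepted state. If there is none, output an independent draw from $P(x,\cdot)$. The result has law
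$$(1-\rho_x)P(x,\cdot)+\rho_xP(x,\cdot)=P(x,\cdot).$$
Conditioning on whether the list is complete gives
$$P(x,\cdot)=(1-\delta_x)\,\nu_G+\delta_x\,\nu_B. \tag{4}$$
Here $\nu_G$ is the law of the first accepted state of $G$. The law $\nu_B$ is that of the first accepted state of $B$, replaced by an independent draw from $P(x,\cdot)$ if there is none.

In the three-list model, let $E$ be the event that $\xi=1$ and $P$ accepts some trial of $A$. Then
$$\Pr(E)=\frac{\delta_x}{1-\rho_x}\,(1-\rho_x)=\delta_x,$$
and $(G,B)$ is independent of $(A,\xi)$. Given $E^c$, the output has law $\nu_G$. Given $E$, the first accepted state of $A$ has law $P(x,\cdot)$ and is independent of $B$, so the output has law $\nu_B$. Now apply (4). ∎

The event $E$ depends on $P$, but its probability does not. Each kernel therefore meets an incomplete list exactly as often as it should, and only when it already holds an exact sample in reserve.

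We can now prove the main upper bound.

*Theorem 1:* Let $\text{P-dim}(\mathcal P)\le d$, where $d\ge1$.

(a) Suppose the envelope $K$ is finite, and let $N=\lceil16dK\log(26K)\rceil$. Then the three-list model is a simulation model for $\mathcal P$, and
$$\dim^*(\mathcal F)\le2d\log(9N)=O(d\log(2dK)).$$

(b) Suppose every state has at most $S\ge2$ successors, and let $N=\lceil S^2\ln(2S)\rceil$. Then there is an engine, depending only on the sets of successors, for which
$$\dim^*(\mathcal F)\le2d\log(9N)=O(d\log S).$$

In both cases, $f_P(x,\omega)$ is determined by $(x,\omega)$ and the outcomes of $3N$ tests $u\le P(x,y)$. The pairs $(y,u)$ depend only on $(x,\omega)$.

*Proof:* We first check that $\delta_x\le1/2$.

(a) The sets of trials accepted by the various kernels have VC-dimension at most $d$, by (1). Each has probability $1/K_x>1/(2K)$. Apply Lemma 2(a) with $\epsilon=1/(2K)$ and $\delta=1/2$.

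(b) Build the model for the class of *all* kernels with the given successors, and restrict it to $\mathcal P$. Every row has an entry of size at least $1/S$. So a list is complete if, for every successor $y$, it contains a trial $(y,u)$ with $u\le1/S$. For a given $y$, each trial has this form with probability at least $1/S^2$. Hence $\delta_x\le Se^{-N/S^2}\le1/2$.

In both cases Lemma 3 shows that the model is exact. Now fix $k\ge d$ inputs. The vector of outputs of $f_P$ is determined by the trace of the set (1) on at most $3Nk$ fixed points. By Lemma 1(a),
$$\#\big\{(f_P(x_i,\omega_i))_{i\le k}:P\in\mathcal P\big\}\le(3eNk/d)^d. \tag{5}$$
If the inputs are shattered with any test sets, the left side is at least $2^k$. Lemma 1(b), with $t=k/d$ and $a=3eN\le9N$, completes the proof. ∎

*Remarks.* 1. The theorem bounds the number of comparisons made once the noise is given. We make no claim about the cost of computing $\delta_x$ or of generating $G$ and $B$.

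2. For a finite class, a union bound allows $N=\lceil K\ln(2|\mathcal P|)\rceil$. Hence a discrete channel $W$ with $J$ inputs can be simulated exactly, using shared randomness and one of $3\lceil K\ln(2J)\rceil$ messages, where $K=\sum_y\max_jW(y\mid j)$. The message is the position of the selected trial. By [6], $\lceil K\rceil$ messages are necessary even with non-signalling assistance.

## V. LOWER BOUNDS FOR ALL SIMULATION MODELS

We first show that the envelope governs $\dim^*$ for every individual class.

*Lemma 4:* Every simulation model for $\mathcal P$ satisfies $\dim^*(\mathcal F)\ge\lfloor\log K\rfloor$. In particular, $\dim^*(\mathcal F)=\infty$ if $K=\infty$.

*Proof:* Let $2^k\le K$. Choose $x$, a finite set $Y\subseteq\mathcal Y$ and kernels $P_y$, $y\in Y$, such that
$$\sum_{y\in Y}P_y(x,y)>2^k-1.$$
The sum is the expected number of $y\in Y$ with $f_{P_y}(x,\omega)=y$. So for some $\omega$ the model has at least $2^k$ distinct outputs at $(x,\omega)$. Label $2^k$ of them by binary strings, and let $Y_i$ consist of those whose $i$th bit is one. Then $k$ copies of $(x,\omega)$ are shattered with these test sets. ∎

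*Corollary 1:* For every class with $\text{P-dim}(\mathcal P)\le d$, where $1\le d<\infty$,
$$\lfloor\log K\rfloor\le\min_{\mathcal F}\dim^*(\mathcal F)\le Cd\log(2dK).$$
Such a class has a model with finite $\dim^*$ if and only if its envelope is finite.

Next we match the upper bound for the pseudo-dimension.

*Theorem 2:* Let $d\ge1$ and $S\ge2$. Over classes with $\text{P-dim}(\mathcal P)\le d$ and at most $S$ successors per state, the largest value of $\min_{\mathcal F}\text{P-dim}(\mathcal F)$ is $\Theta(d\log S)$.

*Proof:* The upper bound is Theorem 1(b). For the lower bound, let $k=\lfloor\log S\rfloor$, and index the kernels by $\theta=(\theta_1,\dots,\theta_d)$ with $\theta_i\in\{0,1\}^k$. The states of $\mathcal X$ are the pairs $(i,j)$ with $i\le d$ and $j\le k$. From $(i,j)$, the chain moves deterministically to the integer whose binary expansion is $\theta_i$, rotated so that bit $j$ comes first.

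A nontrivial threshold test on an entry asks whether $\theta_i$ equals a given string. Two such tests with the same $i$ cannot be shattered, so $\text{P-dim}(\mathcal P)\le d$. For almost every $\omega$, any model agrees with all these deterministic transitions. The ray $\{y\ge2^{k-1}\}$ at state $(i,j)$ then reads bit $j$ of $\theta_i$. Hence $\text{P-dim}(\mathcal F)\ge dk$. ∎

Both arguments use test sets that contain many states. Neither applies to the graph dimension, and for it one might expect a bound in terms of $d$ alone. Indeed, the probability of a singleton test is just an entry $P(x,y)$, and deterministic kernels have a model of graph dimension at most $d$. The main lower bound shows that no such bound holds for random transitions.

*Theorem 3:* (a) For every sufficiently large $S$, there is a class with $\text{P-dim}(\mathcal P)\le2$ and at most $S$ successors per state, all of whose simulation models satisfy
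$$\text{G-dim}(\mathcal F)\ge\tfrac16\log S-2.$$

(b) There is a countable class of pseudo-dimension two, on countable spaces, all of whose simulation models have infinite graph dimension. They also have infinite pseudo-dimension under every numbering of the states.

The construction uses the plane $\mathbb F_q^2$ for a prime $q$. By a *line* we mean one of the $q^2$ non-vertical lines. We need a lemma showing that a small family of subsets of lines offers few ways to choose disjoint members.

*Lemma 5:* Let $2\le s\le q$. Let $\mathcal L$ be a family of $M\ge1$ subsets of $\mathbb F_q^2$, each contained in a line and of size at least $s$. Put
$$\Lambda=1+\ln M,\qquad t=\big\lceil(2q^2/s^2)\,\Lambda\ln(q^2\Lambda)\big\rceil.$$
There are at most $(M+1)^t$ sets of lines, called *containers*, each of size at most $t+2q^2/s$, with the following property. For every pairwise disjoint subfamily of $\mathcal L$, the lines carrying its members all lie in one container.

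The proof is given in the appendix.

*Proof of Theorem 3:* Let $q$ be a large prime, $m=\lceil3\log q\rceil$ and $s=q/(2m)$.

*The class.* An *arrangement* is a set of $q$ lines, one of each slope. It is *admissible* if no point lies on more than $m$ of its lines. In a uniformly random arrangement, the number of lines through a given point is binomial with parameters $q$ and $1/q$. So the arrangement is inadmissible with probability at most $q^2/m!\le2/q$.

Let $\mathcal X$ be the set of admissible arrangements. Let $\mathcal Y$ consist of the lines and of one private state $*_\theta$ for each point $\theta\in\mathbb F_q^2$. There is one kernel for each point $\theta$. It gives probability $1/m$ to each line of $x$ through $\theta$, and the remaining probability to $*_\theta$. Each $x$ has at most $q+q^2$ successors.

Every nontrivial set $\{\theta:P_\theta(x,y)\ge u\}$ is a line or a single point. Two distinct sets of this kind share at most one point. Shattering three tests would require two points in the intersection of the first two sets. Hence $\text{P-dim}(\mathcal P)\le2$, and two crossing lines give equality.

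*Level sets.* Fix any simulation model and put
$$L(x,\omega,\ell)=\{\theta:f_\theta(x,\omega)=\ell\}.$$
Let $\mathcal L$ be the family of all these sets that are contained in $\ell$ and have size at least $s$. Let $M=|\mathcal L|$.

Fix $x\in\mathcal X$. The $q$ sets $L(x,\omega,\ell)$, $\ell\in x$, are disjoint. For almost every $\omega$, each lies in its line. Their expected total size is $q^2/m$, so some such $\omega$ gives total size at least $q^2/m$. The sets of size less than $s$ contribute at most $qs=q^2/(2m)$, and each of the others contributes at most $q$. Therefore at least $q/(2m)=s$ of the sets belong to $\mathcal L$. By Lemma 5,
$$\text{every admissible arrangement has at least }s\text{ lines in some container.} \tag{6}$$

*There are many level sets.* Suppose that $\ln M\le q^{2/5}$. Since $2q^2/s^2=8m^2$, we have $t=O(q^{2/5}\log^3q)$. Each container then has at most $t+4qm\le5qm$ lines, and the number of containers is $\exp(O(q^{4/5}\log^3q))$.

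Let $Z$ be the number of lines of a random arrangement that lie in a fixed container. It is a sum of independent indicators with $\mathbb EZ\le5m$, so
$$\Pr\{Z\ge s\}\le e^{-s}\,\mathbb Ee^Z\le e^{-s+(e-1)5m}.$$
Since $s$ is of order $q/\log q$, the sum of this bound over all containers tends to zero as $q\to\infty$. But a random arrangement is admissible with probability at least $1-2/q$, which contradicts (6). Hence $\ln M>q^{2/5}$ once $q$ exceeds an absolute constant.

*Shattering.* Let $v$ be the VC-dimension of $\mathcal L$ as a family of subsets of $\mathbb F_q^2$. By Lemma 1(a), $M\le(q^2+1)^v$, so $v\ge q^{1/3}$ for large $q$. We now use the duality argument of Assouad [2]. Put $k=\lfloor\frac13\log q\rfloor$, and label $2^k$ points shattered by $\mathcal L$ with the strings in $\{0,1\}^k$. For each $i\le k$, choose a set $L(x_i,\omega_i,\ell_i)\in\mathcal L$ that contains exactly those labelled points whose $i$th bit is one. The inputs $(x_i,\omega_i)$ are then shattered with the tests $\{\ell_i\}$. Thus $\text{G-dim}(\mathcal F)\ge k$.

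For (a), take a prime $q$ between $\sqrt S/4$ and $\sqrt S/2$. For (b), take the disjoint union of the constructions over all large primes. At an arrangement from a different plane, let $P_\theta$ move to $*_\theta$. The nontrivial threshold sets are still lines and single points, so the pseudo-dimension is two. Any model restricts to a model for each plane, so its graph dimension is infinite. The last assertion follows from (2). ∎

## VI. PARTIALLY OBSERVABLE MDPS AND POLICIES WITH MEMORY

Consider a partially observable MDP with countable state, action and observation spaces, run for $T$ steps. A policy is a sequence $\pi=(\pi_1,\dots,\pi_T)$, where $\pi_t(h,a)$ is the probability of action $a$ after the observed history $h$. For a class $\Pi$ of policies, let $\Pi_t$ be the class of its $t$th components. It is a class of kernels from histories to actions. Its envelope is at most $K$ if there are $K$ actions. The same holds if $\pi_t(h,a)\le K\mu(a)$ for a probability measure $\mu$, which is the hypothesis of Lemma 4 of [9].

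We simulate each action with the three-list model for $\Pi_t$, using fresh noise at each step. The next state and observation may come from any exact simulator that takes the current state, the action and fresh noise as inputs. A *scenario* $\omega$ consists of the initial state and all the noise. By Lemma 3, the simulated trajectory of every policy has the correct law.

Let the return $R_\pi(\omega)\in[0,1]$ be any fixed function of this trajectory, and put $V(\pi)=\mathbb ER_\pi$. A discounted reward fits this form after scaling and truncation at the horizon time.

*Theorem 4:* Suppose each $\Pi_t$ has pseudo-dimension at most $d\ge1$ and envelope at most $K<\infty$. With $N$ as in Theorem 1(a), let
$$D=2dT\log(9NT)=O\big(dT\log(2dKT)\big).$$
Then $\{R_\pi:\pi\in\Pi\}$ has pseudo-dimension and graph dimension at most $D$. Moreover, let $\omega^1,\dots,\omega^n$ be independent scenarios and $0<\epsilon,\delta\le1/2$.

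(a) If $n\ge C(D+\log(1/\delta))/\epsilon^2$, then with probability at least $1-\delta$,
$$\sup_{\pi\in\Pi}\Big|\frac1n\sum_{i=1}^nR_\pi(\omega^i)-V(\pi)\Big|\le\epsilon.$$

(b) Fix $\pi^*\in\Pi$, and let $n\ge C(D\log(1/\epsilon)+\log(1/\delta))/\epsilon$. With probability at least $1-\delta$, every $\pi\in\Pi$ with $R_\pi(\omega^i)=R_{\pi^*}(\omega^i)$ for all $i$ satisfies
$$\Pr\{R_\pi(\omega)\ne R_{\pi^*}(\omega)\}\le\epsilon.$$
In particular, the two returns have laws within $\epsilon$ in total variation, and $|V(\pi)-V(\pi^*)|\le\epsilon$.

*Proof:* Fix $k\ge d$ scenarios, and count the $k$-tuples of trajectories as $\pi$ varies. Suppose the $k$ trajectories are fixed up to the $t$th decision. Then the $k$ histories and noise values at that decision are fixed. By (5), there are at most $(3eNk/d)^d$ possible vectors of actions. Each such vector determines the next states and observations. So there are at most $(3eNk/d)^{dT}$ tuples of trajectories, and at most that many vectors of returns.

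If the scenarios are shattered, then $\tau=k/(dT)$ satisfies $2^\tau\le3eNT\tau$. Lemma 1(b) gives $k\le D$.

Part (a) now follows from Lemma 2(b). For (b), the sets $\{\omega:R_\pi(\omega)\ne R_{\pi^*}(\omega)\}$ have VC-dimension at most $D$. By Lemma 2(a), with probability at least $1-\delta$ the sample meets each of these sets whose probability exceeds $\epsilon$. ∎

*Remarks.* 1. No convexity or continuity is assumed, and there is no condition on the distributions of the states. The dependence on $\epsilon$ in (b) relies on seeing the noise. From returns alone, even the bias of a coin requires order $\epsilon^{-2}$ samples.

2. The order $dT\log K$ is unavoidable for the dimension. Let the initial state be a triple $(t,i,j)$, of which only $i\le d$ is observed. Let the policy $\theta$ play the action $\theta_{t',i}\in\{0,1\}^{\lfloor\log K\rfloor}$ at each step $t'$. Let the return be bit $j$ of the action at step $t$. The hypotheses hold, and every simulator shatters $dT\lfloor\log K\rfloor$ scenarios.

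3. The counting argument follows [11] and [14]; see [10] for a recent version for iterated deterministic predictors. If a small bias is acceptable, truncated rejection sampling gives similar rates, with a dimension bound that grows as the bias shrinks. Theorem 1 supplies one exact simulator whose dimension is independent of the accuracy.

## VII. CONCLUSIONS

The simple simulation model does not have the least complexity for non-convex classes, and its loss can be infinite. Convexity can, however, be replaced by domination. A dominated class of finite pseudo-dimension always has an exact model of finite dimension. With $S$ successors per state, the best possible guarantee is $\Theta(d\log S)$. Without domination, the pseudo-dimension of the kernels gives no bound on that of any exact simulator.

Two quantitative questions remain. We do not know whether the factor $d$ inside the logarithm in Theorem 1(a) is needed when $K$ is much smaller than $d$. For the graph dimension, we have determined the worst-case order $\log S$ for each fixed $d\ge2$, but not the joint dependence on $d$ and $S$.

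## APPENDIX

*Proof of Lemma 5:* Since $s\ge2$, each member of $\mathcal L$ lies in exactly one line. For $\mathcal A\subseteq\mathcal L$, let $\mathcal A_\ell$ be the set of members in the line $\ell$. Call $\ell$ *active* if $\mathcal A_\ell$ is nonempty, and let $n(\mathcal A)$ be the number of active lines. Put $\beta=s^2/(2q^2)$.

Suppose $n=n(\mathcal A)\ge2q^2/s$. Draw a random member $L$ of $\mathcal A$ by choosing an active line uniformly, and then a member in that line uniformly. Let $L'$ be an independent copy, and let $\sigma=\mathbb E|L|\ge s$. By the Cauchy–Schwarz inequality,
$$\mathbb E|L\cap L'|=\sum_{\theta\in\mathbb F_q^2}\Pr\{\theta\in L\}^2\ge\frac{\sigma^2}{q^2}.$$
If $L$ and $L'$ lie in different lines, they share at most one point. Given $L$, they lie in the same line with probability $1/n$. Hence
$$\Pr\{L\cap L'\ne\emptyset\}\ge\frac{\sigma^2}{q^2}-\frac\sigma n\ge\frac{\sigma^2}{2q^2}\ge\beta.$$
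So some member of $\mathcal A$ meets $L'$ with probability at least $\beta$. For each such $\mathcal A$, fix one of these members and call it $L(\mathcal A)$.

Let $\mathcal I\subseteq\mathcal L$ be pairwise disjoint. Start with $\mathcal A=\mathcal L$, and repeat the following step while $n(\mathcal A)\ge2q^2/s$:

- If $L(\mathcal A)\notin\mathcal I$, delete it from $\mathcal A$.
- If $L(\mathcal A)\in\mathcal I$, *record* it, and delete all members of $\mathcal A$ that meet it, including itself.

Each step deletes something, so the procedure ends. Since $\mathcal I$ is pairwise disjoint, a member of $\mathcal I$ is deleted only when it is recorded. Define the container to consist of the lines of the recorded members and the lines still active at the end. It contains the line of every member of $\mathcal I$.

To bound the number of recorded members, let
$$\Phi(\mathcal A)=\sum_{\ell\text{ active}}\big(1+\ln|\mathcal A_\ell|\big).$$
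Then $n(\mathcal A)\le\Phi(\mathcal A)\le\Lambda\,n(\mathcal A)$, and $\Phi$ never increases. Deleting a fraction $\alpha$ of $\mathcal A_\ell$ lowers $\Phi$ by at least $\alpha$. Indeed, the decrease is $-\ln(1-\alpha)$ if $\alpha<1$, and at least $1$ if $\alpha=1$.

In a recording step, the deleted fractions average at least $\beta$ over the active lines. So $\Phi$ falls by at least $\beta n(\mathcal A)\ge\beta\Phi/\Lambda$. Initially $\Phi\le q^2\Lambda$. After $t$ recording steps we would therefore have
$$n(\mathcal A)\le\Phi\le q^2\Lambda\,e^{-\beta t/\Lambda}\le1,$$
and the procedure would stop. Thus at most $t$ members are recorded, and the container has at most $t+2q^2/s$ lines.

Finally, the set of recorded members determines the whole run, since at each step $L(\mathcal A)$ belongs to $\mathcal I$ exactly when it belongs to that set. There are at most $(M+1)^t$ subsets of $\mathcal L$ with at most $t$ members, and hence at most that many containers. ∎

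## REFERENCES

[1] O. Angel and Y. Spinka, "Pairwise optimal coupling of multiple random variables", arXiv:1903.00632, 2019.

[2] P. Assouad, "Densité et dimension", *Annales de l'Institut Fourier*, 33(3), pp. 233–282, 1983.

[3] P. L. Bartlett and A. Tewari, "Sample complexity of policy search with known dynamics", *Advances in Neural Information Processing Systems 19*, pp. 97–104, 2006.

[4] S. Ben-David, N. Cesa-Bianchi, D. Haussler and P. M. Long, "Characterizations of learnability for classes of {0,…,n}-valued functions", *J. Computer and System Sciences*, 50(1), pp. 74–86, 1995.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension", *J. ACM*, 36(4), pp. 929–965, 1989.

[6] T. S. Cubitt, D. Leung, W. Matthews and A. Winter, "Zero-error channel capacity and simulation assisted by non-local correlations", *IEEE Trans. Information Theory*, 57(8), pp. 5509–5523, 2011.

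[7] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan, "The communication complexity of correlation", *IEEE Trans. Information Theory*, 56(1), pp. 438–449, 2010.

[8] D. Haussler and E. Welzl, "ε-nets and simplex range queries", *Discrete and Computational Geometry*, 2, pp. 127–151, 1987.

[9] R. Jain and P. Varaiya, "Extensions of PAC learning for partially observable Markov decision processes", EECS Department, University of California, Berkeley.

[10] N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz and N. Srebro, "A theory of learning with autoregressive chain of thought", *Proc. COLT*, 2025.

[11] M. Kearns, Y. Mansour and A. Y. Ng, "Approximate planning in large POMDPs via reusable trajectories", *Advances in Neural Information Processing Systems 12*, 1999.

[12] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles", *Discrete Mathematics*, 41(2), pp. 167–172, 1982.

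[13] Y. Li, P. M. Long and A. Srinivasan, "Improved bounds on the sample complexity of learning", *J. Computer and System Sciences*, 62(3), pp. 516–527, 2001.

[14] A. Y. Ng and M. I. Jordan, "PEGASUS: A policy search method for large MDPs and POMDPs", *Proc. UAI*, 2000.

[15] N. Sauer, "On the density of families of sets", *J. Combinatorial Theory, Series A*, 13(1), pp. 145–147, 1972.

[16] S. Sixta and J. S. Rosenthal, "Common random number simulation as the optimal coordinatewise coupling for iterated random functions", arXiv:2611.01787, 2026.

[17] L. Yu and V. Y. F. Tan, "Exact channel synthesis", *IEEE Trans. Information Theory*, 66(5), 2020.
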